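# Robust Efficient Frontier Analysis without Separability: Which Investors Does the Frontier Serve?

Claude

*Autonomous unpublished manuscript*

## Abstract

An efficient frontier is computed once and then serves every investor with mean-variance (MV) preferences. This remains true in worst-case MV analysis if the mean and the covariance vary independently of each other. We ask which investors can still share a frontier when the pair ranges over an arbitrary compact convex set.

Worst-case Sharpe ratio, value-at-risk and quadratic utility trace a single curve of portfolios. For a convex admissible set of dimension at least two, we show that a smooth preference has its optimal portfolios on this curve under every such uncertainty model if and only if it is quasiconvex in mean and variance. Among Gaussian expected utility maximizers with positive, bounded, nonincreasing absolute risk aversion, only those with exponential utility qualify. No other curve can serve this class: for any compact convex admissible set, there is one model under which every portfolio is optimal for some member. We also find how many portfolios are needed to serve a class of investors to within $\epsilon$, in the worst market, with returns, variances and risk aversion in fixed ranges. The number is $\Theta(1/\epsilon)$ for quasiconvex preferences, $\exp\Theta(\log^2(1/\epsilon))$ for the expected utility class, and $\exp\Theta(\epsilon^{-1/2})$ for general preferences.

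## 1 Introduction

A portfolio of $n$ risky assets is a vector $w\in\mathbb R^n$ with $\mathbf 1^Tw=1$. The admissible portfolios form a nonempty closed convex set $\mathcal W$. If the asset returns have mean and covariance $\theta=(\mu,\Sigma)$, the return of $w$ has mean $r=w^T\mu$ and variance $v=w^T\Sigma w$.

An *uncertainty model* is a nonempty compact convex set $\mathcal U\subset\mathbb R^n\times\mathbb S^n_{++}$ of possible values of $\theta$, where $\mathbb S^n_{++}$ denotes the positive definite matrices. The risk-return set of $w$ is

$$\mathcal P(w)=\{(w^T\mu,\ w^T\Sigma w)\mid(\mu,\Sigma)\in\mathcal U\}.$$

We measure risk by variance, so that $\mathcal P(w)$ is convex.

### 1.1 MV preferences and the efficient frontier

A *preference* is a continuous function $h(r,v)$ on $\mathbb R\times(0,\infty)$ that is strictly increasing in $r$ and strictly decreasing in $v$. It is *smooth* if it is $C^2$ with $h_r>0>h_v$. Its level sets are graphs $r=g(v)$, called *indifference curves*. A portfolio is *optimal for $h$* if it solves the max-min problem (cf. [9])

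$$\begin{array}{ll}\text{maximize}& h_{\rm wc}(w)=\min_{(r,v)\in\mathcal P(w)}h(r,v)\\ \text{subject to}& w\in\mathcal W.\end{array}\tag{1}$$

When $\mathcal U$ is a point, every solution of (1) lies on the efficient frontier of Markowitz [16]. Kim and Boyd [12, Prop. 4] extended this to *separable* models $\mathcal U=\mathcal M\times\mathcal S$. There $\mathcal P(w)$ is a box, and all investors agree on its worst corner. An infinite-dimensional family of preferences is thus served by a one-parameter family of portfolios.

### 1.2 Non-separable uncertainty models

Without separability, different investors fear different points of $\mathcal P(w)$. There is still a natural candidate for the frontier. For $\gamma>0$, let

$$\ell_\gamma(r,v)=r-\frac\gamma2v,\qquad q_\gamma(w)=\min_{\mathcal P(w)}\ell_\gamma .$$

The worst-case quadratic utility $q_\gamma$ is continuous and strongly concave, so it has a unique maximizer $w(\gamma)$ over $\mathcal W$. We call

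$$\mathcal F=\{w(\gamma)\mid\gamma>0\}$$

the *frontier*. Our question is which investors it serves, and what it takes to serve the others.

### 1.3 Summary of the paper

**The frontier and the Sharpe ratio.** The set $\mathcal F$ is a continuous, locally rectifiable curve. It is also the trajectory of the portfolios that maximize the worst-case Sharpe ratio (SR), at risk-free returns for which that ratio is positive. Kim and Boyd [12, §6] asked whether their SR characterization extends beyond separable models. For convex models it does, in this sense.

**Investors served by the frontier.** A preference is *quasiconvex* if the sets $\{h\le c\}$ are convex. For smooth $h$, this means that the indifference curves are concave functions of the variance.

**Theorem 1.**

*(a) If $h$ is quasiconvex, then for every $\mathcal W$ and $\mathcal U$, every optimal portfolio for $h$ lies in $\mathcal F$.*

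*(b) If $h$ is smooth and not quasiconvex, and $\dim\mathcal W\ge2$, then there is a line segment $\mathcal U$ for which $h$ has a unique optimal portfolio, and this portfolio is not in $\mathcal F$.*

The proof is in Appendix A.1. For example, with $\sigma=\sqrt v$ and $\lambda,p>0$, the preference $r-\lambda\sigma^p$ is always served exactly when $p\le2$.

**The other investors.** Their optimal portfolios need not lie on any curve. For compact $\mathcal W$, arbitrarily small perturbations of one smooth preference that is not quasiconvex can have optimal portfolios that fill $\mathcal W$ (Theorem 2). The same holds for Gaussian expected utility with nonincreasing absolute risk aversion.

Theorem 3 quantifies this. With returns, variances and risk aversion in fixed ranges, it gives matching bounds on the number of portfolios needed to serve a class to within $\epsilon$. The number is linear in $1/\epsilon$ for quasiconvex preferences, quasi-polynomial for expected utility, and exponential in $\epsilon^{-1/2}$ in general. The upper bounds do not depend on $n$.

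**Outline.** We describe $\mathcal F$ in §2 and treat preferences that are not quasiconvex in §3. Finite lists of portfolios are the subject of §4. An example is worked out in §5, and §6 concludes. All proofs are in the appendix.

### 1.4 Related literature review

Several individual robust problems have been solved for jointly convex models. These include value-at-risk (VaR) [6], the SR [13], and law-invariant coherent risk measures, whose worst case given two moments reduces to that of VaR [15]. Hauser, Krishnamurthy and Tütüncü [11] point out that the standard MV formulations cease to be equivalent once they are made robust. Fliege and Werner [7] recover a frontier by taking the worst case of each objective separately, which amounts to replacing $\mathcal U$ by the product of its projections. Armstrong [1] shows that two-fund separation survives when $\mathcal U$ is built invariantly from the nominal model.

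The closest work is in robust multiobjective optimization. Ehrgott, Ide and Schöbel [5] and Bokrantz and Fredriksson [2, Ex. 5.8] give examples of robust efficient solutions that no weighted sum finds. The possibility of failure is therefore known for general objectives. We determine exactly which smooth MV preferences can fail, and how large the failure is. Theorem 1(a) uses the separation argument that is standard for weighted sums.

Hara and Honda [10] ask which portfolios are optimal for some ambiguity-averse investor, and fit the ambiguity to the portfolio. In Theorem 2 the model is fixed and only the attitude to risk varies. The curvature of indifference curves in the variance was linked by Lajeri-Chaherli [14] to the proper risk aversion of Pratt and Zeckhauser [18], and the calculation in Appendix A.3 is of that type.

Small approximate Pareto sets are studied in [17]. Our upper bounds use Bronshtein's entropy estimate for convex sets [3] and an analog of the $\log^2(1/\epsilon)$ entropy estimate for Gaussian mixtures [8].

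## 2 The frontier via worst-case SR maximization

**Proposition 1.** *For $w\in\mathcal W$, the following are equivalent.*

*(i) $w\in\mathcal F$.*

*(ii) For some $\kappa>0$, $w$ minimizes the worst-case VaR, $\max_{\mathcal P(w)}(\kappa\sqrt v-r)$, over $\mathcal W$.*

*(iii) For some $\bar r$, $w$ maximizes the worst-case SR, $\min_{\mathcal P(w)}(r-\bar r)/\sqrt v$, over $\mathcal W$, and the maximum is positive.*

*Moreover, $\gamma\mapsto w(\gamma)$ is continuous and has finite length on compact subintervals of $(0,\infty)$.*

The proof is in Appendix A.2. For a separable model, $\mathcal F$ is therefore the SR trajectory from which the robust efficient frontier is computed in [12].

## 3 Robust portfolio selection off the frontier

### 3.1 Gaussian expected utility

Let $\mathcal H_{\rm eu}$ be the class of preferences

$$h(r,v)=\mathbf E\,u(r+\sqrt v\,Z),\qquad Z\sim N(0,1),$$

where $u\in C^2(\mathbb R)$, $u'>0$, and the absolute risk aversion $A=-u''/u'$ is nonincreasing with values in $(0,2]$. (The bound $2$ fixes the units.) These preferences are smooth.

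**Corollary 1.** *Let $\dim\mathcal W\ge2$ and $h\in\mathcal H_{\rm eu}$. The optimal portfolios for $h$ lie in $\mathcal F$ for every $\mathcal U$ if and only if $A$ is constant.*

The proof is in Appendix A.3.

### 3.2 Models in which every portfolio is optimal

One might hope that some other curve, or a low-dimensional surface, serves the investors that $\mathcal F$ misses. In general, no proper subset of $\mathcal W$ does.

**Theorem 2.** *Let $\mathcal W$ be compact, and let $\mathcal H$ be either*

*(a) the class $\mathcal H_{\rm eu}$, or*

*(b) the class of smooth preferences $h+\psi$ with $\psi$ compactly supported and $\|\psi\|_{C^2}<\eta$, where $\eta>0$ and $h$ is a given smooth preference that is not quasiconvex.*

*Then there is a model $\mathcal U$, the convex hull of $n$ points, under which every $w\in\mathcal W$ is the unique optimal portfolio for some member of $\mathcal H$.*

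The proof is in Appendix A.4. In case (a) it uses only mixtures of exponential utilities, although each exponential utility by itself selects a point of the curve $\mathcal F$.

### 3.3 Small ellipsoidal models

An investor with a smooth preference leaves the frontier only in order to balance two different worst cases. A sufficiently round model rules this out.

**Proposition 2.** *Let $h$ be smooth.*

*(a) If $w$ is optimal for $h$, and $h$ has a unique minimizer on $\mathcal P(w)$, then $w\in\mathcal F$.*

*(b) Let $\mathcal W$ be compact, let $\bar\theta\in\mathbb R^n\times\mathbb S^n_{++}$, and let $\mathcal E$ be a full-dimensional ellipsoid centered at zero in the space of pairs $(\mu,\Sigma)$. For all sufficiently small $\rho>0$, every optimal portfolio for $h$ under $\mathcal U=\bar\theta+\rho\mathcal E$ lies in $\mathcal F$.*

The proof is in Appendix A.5.

## 4 Serving investors with finitely many portfolios

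In practice a frontier is stored as a finite list of portfolios. We now ask how long the list must be.

A *normalized market* is a pair $(\mathcal W,\mathcal U)$, with any number of assets, such that $\mathcal P(w)\subseteq B=[0,1]\times[1,2]$ for all $w\in\mathcal W$. Then $\mathcal W$ is compact, so (1) has a solution. An admissible $w$ is *$\epsilon$-optimal* for $h$ if a sure extra return of $\epsilon$ compensates for holding it:

$$\min_{(r,v)\in\mathcal P(w)}h(r+\epsilon,v)\ \ge\ \max_{\mathcal W}h_{\rm wc}.$$

Let $N(\mathcal H,\epsilon)$ be the least $N$ such that every normalized market has a list of at most $N$ portfolios containing an $\epsilon$-optimal one for each $h\in\mathcal H$.

For separable models, $1+1/\epsilon$ portfolios serve all preferences. For each $k=0,\dots,\lfloor1/\epsilon\rfloor$, it suffices to list a portfolio of least worst-case variance among those, if any, with worst-case return at least $k\epsilon$.

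Let $\mathcal H_{\rm all}$ be the class of preferences whose risk aversion is at most $2$, in the sense that

$$h(r+t,v+t)\ge h(r,v),\qquad t\ge0.\tag{2}$$

Let $\mathcal H_{\rm qc}$ consist of its quasiconvex members. We have $\mathcal H_{\rm eu}\subset\mathcal H_{\rm all}$, since $h_r+h_v=\mathbf E\,[u'(1-A/2)]\ge0$.

**Theorem 3.** *As $\epsilon\to0$,*

*(a) $N(\mathcal H_{\rm qc},\epsilon)=\Theta(1/\epsilon)$,*

*(b) $\log N(\mathcal H_{\rm eu},\epsilon)=\Theta(\log^2(1/\epsilon))$,*

*(c) $\log N(\mathcal H_{\rm all},\epsilon)=\Theta(\epsilon^{-1/2})$.*

*The lower bounds hold in long-only markets with $2$, $O(\log(1/\epsilon))$ and $O(\epsilon^{-1/2})$ assets, respectively. In (c), preferences $r-g(v)$ with $g$ smooth and convex suffice. If the number of assets is unrestricted, the lower bounds in (b) and (c) persist when investors may hold any admissible linear combination of the listed portfolios.*

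The proof is in Appendices A.6 and A.7. By the last assertion, no general mutual fund theorem with polynomially many funds in $1/\epsilon$ holds for these investors, even when returns are Gaussian under every $\theta$.

## 5 Numerical example

### 5.1 Setup

Take three assets and long-only portfolios. Let $\mathcal U$ be the convex hull of

$$\mu_j=j^2\mathbf 1+e_j,\qquad \Sigma_j=j\,\mathbf 1\mathbf 1^T+I/100,\qquad j=1,2,3,$$

where $e_j$ is the $j$th unit vector. In scenario $j$, the portfolio $w$ has $r_j=j^2+w_j$ and $v_j=j+\|w\|^2/100$. More volatile scenarios pay more, and asset $j$ earns a premium in scenario $j$.

### 5.2 Computation

With $t=\gamma/2$, the frontier is

$$w(\gamma)=\begin{cases}e_1,&0<t\le2,\\ \tfrac12(4-t,\ t-2,\ 0),&2\le t\le4,\\ \tfrac12(0,\ 6-t,\ t-4),&4\le t\le6,\\ e_3,&6\le t\le50,\\ \tfrac13\mathbf 1+\tfrac{50}t\left(e_3-\tfrac13\mathbf 1\right),&t\ge50.\end{cases}$$

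The optimality conditions hold with scenario $1$ alone in the first case and scenario $3$ alone in the last two. In the other cases, put weight $\frac12(1-t/50)+tw_j/50$ on each of the two tied scenarios. So $\mathcal F$ consists of two edges of the simplex and a segment toward its center.

### 5.3 Comparison

Fix any admissible $w^\star$. Let $g$ be the two-piece linear function with $g(v_j(w^\star))=r_j(w^\star)$ and a kink at $v_2(w^\star)$. Its slopes satisfy

$$2\le3+w^\star_2-w^\star_1\le5+w^\star_3-w^\star_2\le6,$$

so $g$ is convex and increasing. For $h=r-g(v)$ we have $h_{\rm wc}(w^\star)=0$, and

$$h_{\rm wc}(w)\le\min_j(w_j-w_j^\star)+0.06\,(\|w^\star\|^2-\|w\|^2)_+\le(-0.25+0.12)\|w-w^\star\|_1 .$$

Hence $w^\star$ is the unique optimal portfolio.

For $w^\star=(\frac12,0,\frac12)$, the investor's risk aversion $2g'$ is $5$ at low variance and $11$ at high variance. Every investor with a constant risk aversion between $5$ and $11$ puts at least a quarter of the budget in asset 2. This investor holds none of it, and loses at least $1/6-0.01>0.15$ at every point of $\mathcal F$.

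## 6 Conclusions

For a convex non-separable model, the worst-case SR trajectory is still a frontier, but among smooth preferences it is guaranteed to serve only the quasiconvex ones. For the other classes studied here, the set of optimal portfolios can be all of $\mathcal W$, and its approximation can need superpolynomially many portfolios.

The negative results use specially constructed models, while Proposition 2 covers small ellipsoids. We have not characterized the models for which $\mathcal F$ serves every investor.

## A Proofs

We write $\ell_\gamma(w,\theta)=w^T\mu-(\gamma/2)w^T\Sigma w$.

### A.1 Proof of Theorem 1

#### A.1.1 Quasiconvex preferences

Let $w$ be optimal, let $c=h_{\rm wc}(w)$, and choose $p\in\mathcal P(w)$ with $h(p)=c$. The set $\{h<c\}$ is nonempty, open, convex and disjoint from $\mathcal P(w)$. So there are a linear function $\ell$ and a number $\beta$ with

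$$\ell<\beta\ \text{ on }\{h<c\},\qquad \ell\ge\beta\ \text{ on }\mathcal P(w).\tag{3}$$

By strict monotonicity, $\{h\le c\}$ lies in the closure of $\{h<c\}$. Thus $\ell\le\beta$ on $\{h\le c\}$, and $\ell(p)=\beta$.

The points $p-(1,0)$ and $p+(0,1)$ lie in $\{h<c\}$. After scaling, we therefore have $\ell=\ell_\gamma$ for some $\gamma>0$, and $\beta=q_\gamma(w)$.

If $w\ne w(\gamma)$, then $\ell_\gamma>\beta$ on $\mathcal P(w(\gamma))$, so $h>c$ on this compact set. This contradicts the optimality of $w$.

#### A.1.2 Other smooth preferences

We first check that a smooth $h$ is quasiconvex if and only if $g''\le0$ on all its indifference curves. For an attained level $c$, the curve $g$ is $C^2$ on an open interval $(v_-,v_+)$, with $g'>0$. If $\{h\le c\}$ is convex, then $g$ is concave.

Conversely, let $g$ be concave. Then $v_+=\infty$, since otherwise $g$ would have a finite limit at $v_+$, and $v_+$ would belong to its domain. For $0<v\le v_-$, the function $h(\cdot,v)$ exceeds $c$ somewhere and never equals $c$, so it exceeds $c$ everywhere. Thus $\{h\le c\}=\{(r,v)\mid v>v_-,\ r\le g(v)\}$ is convex. Levels that are not attained give the empty set or the whole domain.

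Now let $h$ be smooth and not quasiconvex. Some indifference curve $g$, at level $c$, has $g''>0$ on an interval $J$. Choose interior points $v_1<v_2$ of $J$, and put $\gamma_j=2g'(v_j)$, so that $0<\gamma_1<\gamma_2$.

Choose $w_0$ in the relative interior of $\mathcal W$. Choose a surjective linear map $y:\mathbb R^n\to\mathbb R^{n-1}$, with kernel spanned by $w_0$, such that $y(\mathcal W)$ contains a neighborhood of zero in the $(y_1,y_2)$-plane. Then $b=\mathbf 1^Tx$ and $y=y(x)$ are linear coordinates for $x\in\mathbb R^n$. With $s_1=1$ and $s_2=-1$, define $\theta_j=(\mu_j,\Sigma_j)$ by

$$x^T\mu_j=g(v_j)\,b+\delta s_jy_1,\qquad x^T\Sigma_jx=v_jb^2+\frac{2\delta s_j}{\gamma_j}\,b\,y_2+\|y\|^2 .$$

For small $\delta>0$ both matrices are positive definite. Let $\mathcal U=[\theta_1,\theta_2]$. The set $\mathcal P(w_0)$ is a chord of the convex curve $g|_J$, so $h_{\rm wc}(w_0)=c$.

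Let $w\in\mathcal W$ differ from $w_0$, so that $b=1$ and $y\ne0$. There are two cases.

- If $\|y\|>2\delta/\gamma_1$, then $w^T\Sigma_jw>v_j$ for both $j$, and $w^T\mu_j\le g(v_j)$ for at least one $j$.
- Otherwise, for small $\delta$ both variances lie in $J$. Choose $j$ with $s_j(y_2-y_1)\ge0$. Convexity gives
$$g(w^T\Sigma_jw)\ge g(v_j)+\delta s_jy_2+\frac{\gamma_j}2\|y\|^2>w^T\mu_j .$$

In both cases $h_{\rm wc}(w)<c$, so $w_0$ is the unique optimal portfolio.

For any $\gamma>0$, the derivative of $\ell_\gamma(\cdot,\theta_j)$ at $w_0$ along $\mathcal W$ is the linear form $\delta s_j(y_1-\gamma y_2/\gamma_j)$. The two forms are linearly independent, so some feasible direction makes both positive. It increases $q_\gamma=\min_j\ell_\gamma(\cdot,\theta_j)$. Hence $w_0\notin\mathcal F$.

### A.2 Proof of Proposition 1

For $\kappa>0$, the worst-case SR of a portfolio is at least $\kappa$ if and only if its worst-case VaR is at most $-\bar r$. The same holds with strict inequalities. Hence (ii) and (iii) are equivalent. Since $r-\kappa\sqrt v$ is convex, Theorem 1(a) shows that (ii) implies (i).

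Let $w=w(\gamma)$. The function $\ell_\gamma$ is continuous, concave in $w$ and affine in $\theta$, and $\mathcal U$ is compact. By the minimax theorem [19], there is $\theta=(\mu,\Sigma)\in\mathcal U$ with

$$\ell_\gamma(w',\theta)\le\ell_\gamma(w,\theta)\le\ell_\gamma(w,\theta'),\qquad w'\in\mathcal W,\ \theta'\in\mathcal U.\tag{4}$$

Put $v_0=w^T\Sigma w$ and $\kappa=\gamma\sqrt{v_0}$. We have $r-\kappa\sqrt v\ge\ell_\gamma(r,v)-\gamma v_0/2$, with equality at $v=v_0$. So $\theta$ is also a worst case for the VaR of $w$.

The concave function $x^T\mu-\kappa(x^T\Sigma x)^{1/2}$ has the same gradient at $w$ as $\ell_\gamma(\cdot,\theta)$, so $w$ maximizes it over $\mathcal W$. Thus $(w,\theta)$ is a saddle point for VaR, which gives (ii).

For the last assertion, fix a saddle point for each $\gamma$, and put

$$x=\gamma w,\qquad \bar r=w^T\mu-\gamma w^T\Sigma w,\qquad d=\mu-\Sigma x-\bar r\mathbf 1 .$$

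Primes denote the same objects at $\gamma'$. We have $d^Tw=0$, and $d^Tw'\le0$ by (4), so $d^T(x'-x)\le0$. Let $G(x,\theta)=x^T\mu-x^T\Sigma x/2$, and let $\lambda>0$ be a lower bound on the eigenvalues of the covariances in $\mathcal U$. By (4) at $\gamma'$ and a quadratic expansion,

$$G(x',\theta')\le G(x',\theta)\le G(x,\theta)+\bar r(\gamma'-\gamma)-\frac\lambda2\|x'-x\|^2 .$$

Adding the inequality with the roles exchanged gives

$$\lambda\|x'-x\|^2\le(\bar r-\bar r')(\gamma'-\gamma).$$

So $\bar r$ is nonincreasing in $\gamma$, and $x$ is continuous. By the Cauchy–Schwarz inequality, the length of $x$ on $[a,b]$ is at most $((b-a)(\bar r(a)-\bar r(b))/\lambda)^{1/2}$. The claims for $w=x/\gamma$ follow.

### A.3 Proof of Corollary 1

By Theorem 1, it suffices to show that $h$ is quasiconvex exactly when $A$ is constant. If $A=\gamma$, then $h$ is an increasing function of $\ell_\gamma$, and so is quasiconvex.

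Conversely, let $h$ be quasiconvex, and put $\alpha=-h_{rr}/h_r>0$. The function $u'$ is log-convex, and by Hölder's inequality so is the mixture of its translates $h_r(\cdot,v)$. Hence $\alpha_r\le0$.

The function $h$ is $C^\infty$ and satisfies $h_v=h_{rr}/2$, which gives $\alpha_v=\alpha_{rr}/2-\alpha\alpha_r$. Along an indifference curve $g'=\alpha/2$, so

$$4g''=2\alpha_v+\alpha\alpha_r=\alpha_{rr}-\alpha\alpha_r .$$

Thus $\alpha_{rr}\le\alpha\alpha_r\le0$ everywhere. A positive concave function on $\mathbb R$ is constant, so $\log h_r(\cdot,v)$ is affine for each $v$. Letting $v\to0$ shows that $\log u'$ is affine.

### A.4 Proof of Theorem 2

If $f$ is positive and continuous, the utility $u(x)=-\int_1^2e^{-\gamma x}f(\gamma)\,d\gamma$ gives a member of $\mathcal H_{\rm eu}$. Indeed, $u'$ is log-convex and $A$ is a weighted average of numbers in $[1,2]$. In case (a), let $h$ correspond to $f=1$. It is not quasiconvex, by A.3.

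In both cases, A.1.2 provides an indifference curve $g$ of $h$, at a level $c$, with $g''>0$ on a compact interval $J$. Choose distinct interior points $v_1,\dots,v_n$ of $J$, and put $p_j=(g(v_j),v_j)$.

There are smooth functions $\psi_1,\dots,\psi_n$ such that the matrix $[\psi_k(p_j)]$ is invertible and $h+\sum_ka_k\psi_k\in\mathcal H$ for all small $a$. In case (b), take bump functions with disjoint supports. In case (a), take

$$\psi_k(r,v)=-\int_1^2e^{-\gamma r+\gamma^2v/2}E_k(\gamma)\,d\gamma,\qquad E_k(\gamma)=e^{-\gamma g(v_k)+\gamma^2v_k/2}.$$

The perturbed preference then corresponds to $f=1+\sum_ka_kE_k$. The matrix is minus the Gram matrix of the $E_k$. These functions are linearly independent on $[1,2]$, because they are analytic and grow at different rates as $\gamma\to\infty$.

Let $\mathcal U$ be the convex hull of

$$\mu_j=g(v_j)\mathbf 1+\delta e_j,\qquad\Sigma_j=v_j\mathbf 1\mathbf 1^T+\delta^2I,\qquad j=1,\dots,n.$$

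Then $\mathcal P(w)$ is the convex hull of the points $p_j(w)=(g(v_j)+\delta w_j,\ v_j+\delta^2\|w\|^2)$. As $\delta\to0$, these tend to $p_j$ uniformly on $\mathcal W$.

Given $w^\star\in\mathcal W$, solve a linear system for $a$ so that $h^\star=h+\sum_ka_k\psi_k$ equals $c$ at every $p_j(w^\star)$. As $\delta\to0$, we have $a\to0$ uniformly in $w^\star$. So for small $\delta$, independent of $w^\star$, we have $h^\star\in\mathcal H$. By the implicit function theorem, its level-$c$ curve $g^\star$ is $C^2$-close to $g$ on $J$. In particular, $g^\star$ is convex there, with slope at most $L=1+\max_Jg'$. Convexity gives $h^\star_{\rm wc}(w^\star)=c$.

Let $w\ne w^\star$ be admissible. The entries of $w-w^\star$ sum to zero, so $w_j-w_j^\star\le-\|w-w^\star\|/(2n)$ for some $j$. With $R=\max_{\mathcal W}\|w\|$,

$$w^T\mu_j-g^\star(w^T\Sigma_jw)\le\Big(-\frac\delta{2n}+2RL\delta^2\Big)\|w-w^\star\|<0$$

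once $\delta<1/(4nRL)$. Hence $h^\star_{\rm wc}(w)<c$.

### A.5 Proof of Proposition 2

(a) We follow the argument behind Danskin's theorem [4]. Let $p$ be the minimizer, and put $\gamma=-2h_v(p)/h_r(p)$. Since $\mathcal P(w)$ is convex, $p$ also minimizes $\ell_\gamma$ on it.

Suppose $w\ne w(\gamma)$. Let $w_t=(1-t)w+tw(\gamma)$ and $F(t,\theta)=h(w_t^T\mu,w_t^T\Sigma w_t)$. If $\theta$ minimizes $F(0,\cdot)$, then concavity of $\ell_\gamma(\cdot,\theta)$ gives

$$\partial_tF(0,\theta)\ge h_r(p)\big(q_\gamma(w(\gamma))-q_\gamma(w)\big)>0 .$$

By compactness, $\partial_tF>0$ for small $t$ on an open neighborhood of the set of minimizers. Outside that neighborhood, $F(0,\cdot)$ exceeds its minimum by a fixed amount. So $h_{\rm wc}(w_t)>h_{\rm wc}(w)$ for small $t>0$, a contradiction.

(b) For $w\ne0$, the linear map $\theta\mapsto(w^T\mu,w^T\Sigma w)$ is onto. Hence $\mathcal P(w)=\{\bar p+\rho Mz\mid\|z\|\le1\}$, where $\bar p$ and the positive definite matrix $M$ depend continuously on $w$. Since $\nabla h\ne0$, any minimizer satisfies

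$$z=-\frac{M\nabla h(\bar p+\rho Mz)}{\|M\nabla h(\bar p+\rho Mz)\|}.$$

The right side has Lipschitz constant $O(\rho)$ in $z$, uniformly over $\mathcal W$. For small $\rho$ it has at most one fixed point, and (a) applies.

### A.6 Upper bounds in Theorem 3

From here on, $C$ denotes an absolute constant that may change from line to line.

**(a)** Let $h\in\mathcal H_{\rm qc}$, and take $c,p,\gamma,\beta$ from A.1.1. By (2), $h(p-(t,t))\le c$ for small $t>0$. So $\ell_\gamma(p-(t,t))\le\beta$, which gives $\gamma\le2$.

Since $|v-3/2|\le1/2$ on $B$, the function $q_\gamma(w)+3\gamma/4$ is $\frac14$-Lipschitz in $\gamma$ for each $w$. Therefore

$$q_\gamma(w(\gamma'))\ge\beta-|\gamma-\gamma'|/2 .$$

If $|\gamma-\gamma'|\le2\epsilon$, then $\ell_\gamma\ge\beta$ on $\mathcal P(w(\gamma'))+(\epsilon,0)$, and so $h\ge c$ there by (3). The list $w(2k\epsilon)$, $k=1,\dots,\lceil1/\epsilon\rceil$, suffices.

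**(b)** Normalize $u(0)=0$ and $u'(0)=1$, so that $|\log u'(x)|\le2|x|$. Then $h_r\ge c_0$ on $[0,2]\times[1,2]$ for an absolute constant $c_0>0$. Also, $u$ has norm at most $C$ in $L^2(N(0,2))$.

Expand $u$ in the orthonormal Hermite basis $\mathrm{He}_k(x/\sqrt2)/\sqrt{k!}$, with coefficients $|u_k|\le C$. For $(r,v)\in B$, the density of $N(r,v)$ with respect to $N(0,2)$ is square integrable. Hence $h=\sum_ku_km_k(r,v)$, where $m_k$ is the mean of the $k$th basis function under $N(r,v)$. The Hermite generating function gives

$$\sum_k\frac{m_k}{\sqrt{k!}}\,z^k=\exp\Big(\frac{rz}{\sqrt2}+\frac{(v-2)z^2}4\Big).$$

Cauchy's estimate on $|z|=\sqrt{2k}$ and Stirling's formula yield

$$|m_k|\le\sqrt{k!}\,(2k)^{-k/2}e^{k/2+\sqrt k}\le C(3/4)^k,\qquad k\ge1.$$

Group the preferences by rounding the coefficients $u_k$, $k\le C\log(1/\epsilon)$, to a grid of mesh $\epsilon/C$. There are $\exp O(\log^2(1/\epsilon))$ groups, and for $C$ large, two members of a group differ by at most $c_0\epsilon/2$ on $B$.

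List an optimal portfolio $\tilde w$ for one member of each group. For any other member $h$ of that group, $h_{\rm wc}(\tilde w)\ge\max h_{\rm wc}-c_0\epsilon$. Adding $\epsilon$ to the return raises $h$ by at least $c_0\epsilon$, so $\tilde w$ is $\epsilon$-optimal for $h$.

**(c)** By [3], the nonempty compact convex subsets of a unit square split into $\exp O(\epsilon^{-1/2})$ groups of Hausdorff diameter at most $\epsilon/2$. List one portfolio for each group that contains some $\mathcal P(w)$.

Let $w$ be optimal for $h$, and let $\tilde w$ represent its group. Each $(\tilde r,\tilde v)\in\mathcal P(\tilde w)$ is within $\epsilon/2$ of some $(r,v)\in\mathcal P(w)$. By (2),

$$h(\tilde r+\epsilon,\tilde v)\ge h(r+\epsilon/2,v+\epsilon/2)\ge h(r,v)\ge h_{\rm wc}(w).$$

### A.7 Lower bounds in Theorem 3

Let $J=[5/4,7/4]$, and let $\langle f\rangle$ denote the average of $f$ over $J$. The following lemma turns a separated family of convex indifference curves into a market.

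**Lemma 1.** *Let $0<\epsilon\le1/4$. Let $f_1,\dots,f_n:J\to[0,1]$ be continuous with equal averages, and let $f^1,\dots,f^N$ lie in their convex hull. Suppose that each $h_i\in\mathcal H_{\rm all}$, $i=1,\dots,N$, has an indifference curve $g_i$ that is convex on $J$ and satisfies $f^i-\epsilon\le g_i\le f^i$ there. Suppose also that*

$$\langle|f^i-f^k|\rangle\ge\Delta>0,\qquad\max_J|f^i-f^k|\le D,\qquad i\ne k.$$

*(i) If $\Delta>12\epsilon$, there is a long-only normalized market with $n$ assets in which no portfolio is $\epsilon$-optimal for two of the $h_i$.*

*(ii) If $\Delta^2>48\epsilon D$, there is a long-only normalized market in which any subspace containing an $\epsilon$-optimal portfolio for every $h_i$ has dimension at least $N/(1+2D^2/\Delta^2)$.*

*Proof.* Let $\mathcal W$ be the unit simplex, and let $\mathcal U$ be the convex hull of

$$\mu(t)=(f_1(t),\dots,f_n(t)),\qquad\Sigma(t)=(t-\epsilon)\mathbf 1\mathbf 1^T+\epsilon I,\qquad t\in J.$$

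In scenario $t$, the portfolio $w$ has return $f_w(t)=\sum_kw_kf_k(t)$ and variance $t-s_w$, where $s_w=\epsilon(1-\|w\|^2)\in[0,\epsilon]$. So the market is normalized.

Let $c_i$ be the level of $g_i$. If $f_w=f^i$, then convexity of $g_i$ and $s_w\ge0$ give $h_i\ge c_i$ on $\mathcal P(w)$. The optimal value for $h_i$ is therefore at least $c_i$.

If $w$ is $\epsilon$-optimal for $h_i$, then by (2)

$$c_i\le h_i(f_w(t)+\epsilon,\ t-s_w)\le h_i(f_w(t)+2\epsilon,\ t),\qquad t\in J.$$

Thus $f_w-f^i\ge-3\epsilon$ on $J$. This difference has average zero, so

$$\langle|f_w-f^i|\rangle\le6\epsilon.\tag{5}$$

The triangle inequality gives (i).

For (ii), put $\varphi_i=f^i-f^1$. There is a set $K$ of at least $N/(1+2D^2/\Delta^2)$ indices on which the numbers $\langle\varphi_i^2\rangle\in[0,D^2]$ differ by at most $\Delta^2/2$. For distinct $i,k\in K$,

$$\langle\varphi_i(\varphi_i-\varphi_k)\rangle=\tfrac12\big(\langle(\varphi_i-\varphi_k)^2\rangle+\langle\varphi_i^2\rangle-\langle\varphi_k^2\rangle\big)\ge\Delta^2/4 .$$

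Build the market above with the $f^i$, $i\in K$, as the assets. If $w$ is $\epsilon$-optimal for $h_i$ with $i\in K$, then (5) gives

$$(1-w_i)\Delta^2/4\le\langle\varphi_i(f^i-f_w)\rangle\le6\epsilon D,$$

so $w_i>1/2$. Such portfolios, one for each $i\in K$, form a strictly diagonally dominant matrix. They are therefore linearly independent. $\square$

For $N\ge2$ we have $D\ge\Delta$, so the hypothesis of (ii) implies that of (i).

#### A.7.1 Quasiconvex preferences

Take $f_1=1/2$ and $f_2(t)=t-1$. For $0<s\le1$, the preference $r-sv$ lies in $\mathcal H_{\rm qc}$ and has the indifference curve $(1-s)f_1+sf_2$. Two such curves are at average distance $|s-s'|/8$. Letting $s$ run over the multiples of $100\epsilon$, Lemma 1(i) gives $N(\mathcal H_{\rm qc},\epsilon)\ge\lfloor1/(100\epsilon)\rfloor$.

#### A.7.2 Gaussian expected utility

We perturb an exponential utility. Put

$$\omega(v)=\frac{e^{-v/8}}{\sqrt{1+v}},\qquad z(v)=e^{-v/(1+v)},\qquad b_k=\frac{\langle\omega z^k\rangle}{\langle\omega\rangle}\in(0,1).$$

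For $a$ in the unit simplex of $\mathbb R^m$, define

$$\psi_a(x)=\frac\eta{m^2}\,e^{-x/2-x^2/2}\sum_{k=1}^ma_k\big(\cos(\sqrt{2k}\,x)-b_k\big),\qquad u_a(x)=-e^{-x}-\delta\big(e^{-2x}+\psi_a(x)\big).$$

Here $\eta>0$ is a small absolute constant and $0<\delta\le1$. All estimates below are uniform in $m$ and $a$.

*The utilities are admissible.* Write $u_a'=e^{-x}(1+\delta F)$, where $F=2e^{-x}(1+\xi)$ and $\xi=-e^{2x}\psi_a'/2$. The Gaussian factor in $\psi_a$ gives

$$|\xi|+|\xi'|+|\xi''|\le C\eta e^{-|x|}.$$

For small $\eta$, it follows that $F>0$, that $F''\ge e^{-x}$, and that

$$F^2\,|(\log F)''|\le C\eta e^{-2x-|x|}\le e^{-x}.$$

Hence

$$(\log u_a')''=\frac{\delta\big(F''+\delta F^2(\log F)''\big)}{(1+\delta F)^2}\ge0 .$$

So $A=1-\delta F'/(1+\delta F)$ is nonincreasing. Its limits are $2$ at $-\infty$ and $1$ at $+\infty$. Thus $u_a$ defines a preference $h_a\in\mathcal H_{\rm eu}$.

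*Their indifference curves.* We have $h_a=-e^{-r+v/2}-\delta\Phi_a$, where

$$\Phi_a(r,v)=e^{-2r+2v}+\mathbf E\,\psi_a(r+\sqrt vZ).$$

Since $\psi_a$ is uniformly bounded, differentiating the Gaussian kernel shows that $\Phi_a$ is uniformly bounded in $C^3(B)$. The equation $h_a=-1$ reads $r=v/2-\log(1-\delta\Phi_a(r,v))$. For small $\delta$, the implicit function theorem gives its solution on $J$ as

$$g_a(v)=v/2+\delta\,\Phi_a(v/2,v)+O(\delta^2)\quad\text{in }C^2(J).\tag{6}$$

The density of $N(v/2,v)$ with respect to $N(0,v)$ is $e^{x/2-v/8}$. For $Y\sim N(0,v)$, we have $\mathbf E\,e^{-Y^2/2}\cos(\sqrt{2k}\,Y)=(1+v)^{-1/2}z(v)^k$ for all $k\ge0$. Therefore

$$\Phi_a(v/2,v)=e^v+\frac\eta{m^2}\,\omega(v)\sum_{k=1}^ma_k\big(z(v)^k-b_k\big).\tag{7}$$

The last term is $O(\eta)$ in $C^2(J)$, so $g_a$ is convex on $J$ for small $\eta$ and $\delta$.

Take $\delta=c_1\sqrt\epsilon$, with the constant $c_1$ so small that the error in (6) is at most $\epsilon/2$. Put

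$$f_a(v)=v/2+\delta\,\Phi_a(v/2,v)+\epsilon/2 .$$

Then $f_a-\epsilon\le g_a\le f_a$. The function $f_a$ is affine in $a$, and its average does not depend on $a$, by the choice of $b_k$. For small $\epsilon$ it takes values in $[0,1]$. We use $f_{e_1},\dots,f_{e_m}$ as the assets.

*Separation.* Let $M=\lfloor\epsilon^{-1/8}\rfloor$, and let $a$ run over the points of the simplex whose entries are multiples of $1/M$. There are $N\ge(M/m)^{m-1}$ of them. For two such points $a\ne a'$, the polynomial $\sum_k(a_k-a_k')(z^k-b_k)$ in $z$ has a coefficient of modulus at least $1/M$.

Every coefficient of a polynomial $Q$ of degree at most $m$ is bounded by $C^m\int_{z(J)}|Q|$. To see this, expand $Q$ in the Legendre polynomials of the fixed interval $z(J)$, whose coefficients grow at most exponentially with the degree. On $J$, the functions $\omega$ and $|z'|$ lie between positive constants. So (7) gives

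$$\langle|f_a-f_{a'}|\rangle\ge\delta\,C_1^{-m}/M,\qquad\max_J|f_a-f_{a'}|\le C\delta,$$

for an absolute constant $C_1>1$.

Choose the largest $m$ with $C_1^m\le\epsilon^{-1/16}$, so that $m=\Theta(\log(1/\epsilon))$. We may then take $\Delta=c_1\epsilon^{11/16}$ and $D=C\epsilon^{1/2}$, and $\Delta^2>48\epsilon D$ holds for small $\epsilon$. Finally, $\log N=\Omega(\log^2(1/\epsilon))$, while $D/\Delta$ is polynomial in $1/\epsilon$. Both parts of Lemma 1 give the claimed bound.

#### A.7.3 General preferences

Let $g_0(v)=\sqrt{1+v^2}/3$. Let $\chi\ne0$ be a $C^\infty$ function with support in $(0,1)$ and integral zero. The functions $\chi_k(v)=\chi(2m(v-5/4)-k+1)$, $k=1,\dots,m$, have disjoint supports in $J$. For $a\in\{0,1\}^m$, put

$$g_a=g_0+\frac\eta{m^2}\sum_{k=1}^ma_k\chi_k .$$

For a small absolute constant $\eta$, each $g_a$ is convex with slope in $(0,1)$, so $r-g_a(v)$ lies in $\mathcal H_{\rm all}$.

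Take as assets $g_0$ and the $m$ functions $g_0+(\eta/m)\chi_k$. On $J$ they have values in $[0,1]$ and equal averages. Each $g_a$ lies in their convex hull, with weights $a_k/m$ and the remainder on $g_0$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ points. A greedy choice (the Gilbert–Varshamov argument) thus gives $N\ge e^{m/8}$ vectors $a$ that differ pairwise in at least $m/4$ places. For the corresponding $g_a$, we may take both $\Delta$ and $D$ to be constant multiples of $m^{-2}$.

With $m=\lfloor c_2\epsilon^{-1/2}\rfloor$ and $c_2$ a small constant, we have $\Delta^2>48\epsilon D$. Both parts of Lemma 1 give the lower bound $\exp\Omega(\epsilon^{-1/2})$.
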